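# Provable Variance Collapse for Black-Box Variational Inference with Non-Gaussian Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth target cannot be very concentrated, and one expects the same of its best variational approximation. Domke (2020) proved this for location-scale families with a spherically symmetric base: if the log-target is $M$-smooth, the optimal variance is at least $1/M$ in every direction. We show that no comparable guarantee holds for triangular scale matrices and i.i.d. bases, the setting of much later theory. For every non-Gaussian base with a third moment and every condition number above one, there are strongly log-concave targets whose optimal variance in some direction is exponentially small in the dimension. The same is true of every nearly optimal approximation. The proof uses the failure of Stein's identity to plant a triangular matrix that is almost symmetric and yet almost singular. We also bound the speed of this collapse from the other side, determine the closure of the set of optimal scale matrices over all product bases, and show that dense scale matrices need no symmetry assumption.

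## 1 Introduction

Given a target density $p(z)\propto e^{-f(z)}$ on $\mathbb R^d$, variational inference (VI) picks a distribution $q_w$ by minimizing the negative evidence lower bound (ELBO)

$$F(w)=\underbrace{\mathbb E_{z\sim q_w}f(z)}_{\text{energy }l(w)}+\underbrace{\mathbb E_{z\sim q_w}\log q_w(z)}_{\text{neg-entropy }h(w)}.\tag{1}$$

In a location-scale family, $w=(m,C)$ and $q_w$ is the law of $Cu+m$, where $u$ follows a fixed base distribution with mean zero and identity covariance.

Domke (2020) showed that $l$ inherits smoothness and strong convexity from $f$ for any such base. That paper also gave a *solution guarantee*, its Theorem 7. If $f$ is $M$-smooth and the base is spherically symmetric, then the optimal covariance satisfies

$$CC^\top\succeq \tfrac1M I.\tag{2}$$

This limits how overconfident VI can be, and it tells an algorithm where to look for the optimum.

Later work has gone in two directions.

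- For Gaussian families, (2) or its two-sided version is a standard tool (Lambert et al., 2022; Domke et al., 2023; Park et al., 2026).
- Other analyses allow a general base with i.i.d. coordinates, such as Laplace, logistic or Student-t, and take $C$ triangular so that $h$ is convex (Kim et al., 2023, Assumption 1 and Definition 4). Kim et al. (2024) and Ko et al. (2024) also work with triangular scales.

The Gaussian is the only spherically symmetric i.i.d. base when $d\ge2$, so (2) says nothing about the other bases in the second group. One might hope that it survives with a constant depending on the base, at least for well-conditioned targets. We know of no earlier proof or counterexample. This paper shows that it fails by a factor exponential in $d$.

### 1.1 Contributions

Suppose $cI\preceq\nabla^2f\preceq MI$, and put $\varepsilon=(M-c)/(M+c)$.

**Collapse of the variance** (Theorem 1). For any non-Gaussian i.i.d. base with a third moment and any $\varepsilon>0$, the optimal triangular approximation can have variance $e^{-\Omega(d)}/M$ in some direction. Keeping all variances above a fixed constant then costs $\Omega(d)$ in the ELBO.

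**Speed of the collapse** (Theorem 6). For non-Gaussian i.i.d. bases with a Poincaré inequality, the worst-case exponent per dimension is $e^{-\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

**Exact solution guarantees** (Theorem 7, Corollary 8). Over all bases with independent coordinates, the possible optima are described, up to closure, by one inequality per column. The worst-case variance is $(1-\varepsilon^2)^{d-1}/M$, up to a factor $\varepsilon^2$.

**Dense scale matrices** (Theorem 9). If $C$ ranges over all invertible matrices, (2) holds for every base. Collapse therefore needs both a non-spherical base and a restricted scale matrix.

As a consequence, the "sticking the landing" gradient estimator can have exponentially large variance at the optimum (Corollary 10).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th column of $C$ is $C_j$. We often use the Schur test: if all absolute row and column sums of $X$ are at most $b$, then $\|X\|\le b$.

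**Bases.** Every base has mean zero, identity covariance and a density with finite entropy. Thus $q_w$ has covariance $CC^\top$, and $h(w)=\text{const}-\log|\det C|$. A *product base* has independent coordinates. An *i.i.d. base* has independent coordinates with a common law $s$ that does not depend on $d$.

**Targets.** For $0<c<M$, let $\mathcal F(c,M)$ be the set of twice continuously differentiable $f$ with $cI\preceq\nabla^2f\preceq MI$. We measure the smallest variance by

$$v(C)=M\,\lambda_{\min}(CC^\top),$$

so that (2) reads $v(C)\ge1$. Rescaling $z$ changes neither $v$, nor $\varepsilon$, nor differences of $F$. In proofs we may therefore take $c=1-\varepsilon$ and $M=1+\varepsilon$. Then $g(z)=\nabla f(z)-z$ is $\varepsilon$-Lipschitz.

**Known structure.** For every base, $l$ is $M$-smooth in $(m,C)$ if $f$ is $M$-smooth, and $l$ is $c$-strongly convex if $f$ is (Domke, 2020, Theorems 1 and 9). Here $C$ carries the Frobenius norm.

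**The triangular optimum.** Except in Section 4, $C$ is lower triangular with positive diagonal, as in Titsias and Lázaro-Gredilla (2014). For $f\in\mathcal F(c,M)$, the objective is $c$-strongly convex on this set and diverges at its boundary. It has a unique minimizer $w^*=(m^*,C^*)$. Put $z=Cu+m$ and $G=\mathbb E[\nabla f(z)u^\top]$. Setting the derivatives to zero shows that $(m,C)=w^*$ if and only if

$$\mathbb E\nabla f(z)=0,\qquad G_{jj}=1/C_{jj},\qquad G_{ij}=0\quad(i>j).\tag{3}$$

## 3 Collapse of the variance

### 3.1 Main Result

**Theorem 1.** *Take an i.i.d. base whose law $s$ is not Gaussian and has a finite third absolute moment. There is a constant $A=A(s)$ such that the following holds. For all $0<c<M$ there is $B=B(s,\varepsilon)$, and in each dimension $d$ there is $f\in\mathcal F(c,M)$, with*

$$v(C^*)\le B\exp\big(-e^{-A/\varepsilon}\,d\big).$$

*More generally, if $w=(m,C)$ has gap $\Delta=F(w)-F(w^*)$ and $1+B\Delta\le d$, then*

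$$v(C)\le B\exp\Big(-\frac{e^{-A/\varepsilon}\,d}{1+B\Delta}\Big).\tag{4}$$

The plan is to choose a bad matrix first and then build a target for which it satisfies (3). For a Gaussian base this is impossible. Stein's identity gives $G=HC$ with $H=\mathbb E\nabla^2f$, so $C^\top G$ is symmetric. By (3) it is also upper triangular with unit diagonal. Hence $C^\top HC=I$, which implies (2). For other bases, $G$ is far less constrained.

We use four lemmas, proved in Section 7. The first two concern the base in Theorem 1. Let $\phi$ be the characteristic function of $s$, and define near zero

$$\nu(\omega)=-\frac{\phi'(\omega)}{\phi(\omega)}-\omega .$$

The third moment makes $\nu$ twice continuously differentiable, and $\nu(0)=\nu'(0)=0$. Fix $\rho\in(0,1]$ such that on $[-\rho,\rho]$,

$$|\phi(\omega)|\ge e^{-\omega^2},\qquad |\nu'(\omega)|=O(|\omega|),\qquad|\nu(\omega)|=O(\omega^2).\tag{5}$$

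We write $\nu[X]$ for $\nu$ applied to each entry of $X$. For a given $C$, let

$$\Gamma(\psi)=\mathbb E\big[\nabla\psi(Cu)\,u^\top\big].$$

This is the change in $G$ at $(0,C)$ when $\psi$ is added to $f$.

**Lemma 2.** *Let $T$ be a real $d\times d$ matrix such that all entries of $T^\top C$ lie in $[-\rho,\rho]$. Let $D$ be a complex diagonal matrix. There is a smooth real function $\psi_{T,D}$ with*

$$\Gamma(\psi_{T,D})=\operatorname{Re}\big(TD\,\nu[T^\top C]\big),\qquad \sup_z\|\nabla^2\psi_{T,D}(z)\|\le\|D\|\|T\|^2\big(1+e^{\|T\|^2\|C\|^2}\big).$$

The function is a sum of plane waves, one for each column of $T$. Each wave comes with a quadratic that cancels the effect it would have under a Gaussian base.

**Lemma 3.** *There are $\delta\in(0,1]$ and $K\ge1$, depending only on $s$, with the following property. Let $C=I+N$, where $N$ is strictly lower triangular, $\|N\|\le2$, and each row and column of $N$ has norm at most $\delta$. Then for every real $d\times d$ matrix $X$ there is a twice continuously differentiable $\psi$ with*

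$$\Gamma(\psi)=X,\qquad\sup_z\|\nabla^2\psi(z)\|\le K\|X\|.$$

This is the main step. The matrix $X$ need not be symmetric, and $K$ depends neither on $d$ nor on $\|C^{-1}\|$. The proof combines two functions from Lemma 2 to come within $\|X\|/2$ of $X$, and then iterates.

The other two lemmas supply the matrix. For an integer $L\ge2$, let $H_L=\sum_{k=1}^L1/k$ and

$$\pi(x)=\sum_k\pi_kx^k=1-\frac2{H_L}\sum_{k=1}^L\frac{x^k}k .$$

Let $C^{(n)}$ be the $n\times n$ lower triangular matrix with entries $\pi_{i-j}$.

**Lemma 4.** *For every $n$, the matrix $N=C^{(n)}-I$ satisfies $\|N\|\le2$ and $\|N-N^\top\|\le17/\log L$.*

This is a version of the classical example showing that triangular truncation is unbounded in operator norm (Kwapień and Pełczyński, 1970).

**Lemma 5.** *There are $\tau,B_0>0$, depending only on $L$, such that for every $n$ and every lower triangular $E$ with $\|E\|_F\le\tau$,*

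$$\sigma_{\min}(C^{(n)}+E)^2\le B_0\,e^{-n/(3L)}.$$

The reason is that $\pi$ has a root inside the unit disc. For $E=0$ this effect is well known for Toeplitz matrices (Reichel and Trefethen, 1992). We also need that small triangular perturbations cannot undo it.

**Proof of Theorem 1.** Take $c=1-\varepsilon$ and $M=1+\varepsilon$. Set

$$A_0=17\max(K,1/\delta),\qquad L=\lceil e^{A_0/\varepsilon}\rceil,\qquad A=A_0+\log6,$$

so that $3L\le e^{A/\varepsilon}$. Write $C^{(d)}=I+N$. By Lemma 4,

$$\|N-N^\top\|\le\min(\varepsilon/K,\delta).$$

Each row or column of $N$ is obtained from one of $N-N^\top$ by zeroing entries, so it has norm at most $\delta$. Lemma 3 gives $\psi$ with $\Gamma(\psi)=N^\top-N$ and $\|\nabla^2\psi\|\le\varepsilon$ everywhere. Define

$$f(z)=\tfrac12\|z\|^2+\psi(z)-z^\top\,\mathbb E\nabla\psi(C^{(d)}u).$$

Then $f\in\mathcal F(c,M)$. At $(0,C^{(d)})$ we have $\mathbb E\nabla f=0$ and

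$$G=(I+N)+(N^\top-N)=I+N^\top .$$

This is upper triangular with unit diagonal. By (3), $w^*=(0,C^{(d)})$, and Lemma 5 with $E=0$ proves the first claim.

Now let $w$ have gap $\Delta$. Strong convexity gives $\|C-C^{(d)}\|_F^2\le2\Delta/c$. Put

$$k=1+\Big\lfloor\frac{2\Delta}{c\tau^2}\Big\rfloor,\qquad B=\max\Big(\frac{2}{c\tau^2},\,2eB_0\Big),$$

so that $k\le1+B\Delta\le d$. Choose $k$ disjoint intervals of $n=\lfloor d/k\rfloor$ consecutive indices. On at least one of them, the diagonal block of $C$ equals $C^{(n)}+E$ with $\|E\|_F\le\tau$. Since $C$ is triangular, the inverse of this block is a block of $C^{-1}$. Hence

$$v(C)\le M\,\sigma_{\min}(C^{(n)}+E)^2\le2B_0\,e^{-n/(3L)}.$$

Substituting $n\ge d/(1+B\Delta)-1$ gives (4). ∎

Coordinatewise summaries do not reveal this collapse. The planted optimum has unit diagonal and determinant one, and all of its marginal variances lie in $[1,1+\varepsilon^2]$.

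### 3.2 Unimprovability

The exponent $e^{-A/\varepsilon}$ is very small for nearly isotropic targets. For many common bases this is the true behavior. A law on $\mathbb R$ has *Poincaré constant* $P$ if $\operatorname{Var}\chi(u)\le P\,\mathbb E\chi'(u)^2$ for all Lipschitz $\chi$. Every log-concave law has a finite one, including the Laplace, logistic and uniform laws.

**Theorem 6.** *Take a product base whose coordinates have Poincaré constant $P$, and suppose $\varepsilon\sqrt P\le1/8$. Let $k=\lfloor1/(4\varepsilon\sqrt P)\rfloor-1$. Then for every $f\in\mathcal F(c,M)$,*

$$v(C^*)\ge\tfrac14\,2^{-\lceil d/2^k\rceil}.$$

The proof (Section 8) controls $2^k$ consecutive columns at a time. On so few columns, triangular truncation increases norms by a factor of at most $k+1$.

For a non-Gaussian i.i.d. base of this kind, Theorems 1 and 6 match. The lower and upper limits of $-\frac1d\log\inf_fv(C^*)$ as $d\to\infty$ are both $e^{-\Theta(1/\varepsilon)}$ for small $\varepsilon$, with constants that depend on the base.

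### 3.3 Solution Guarantees

We next ask what can be guaranteed from independence alone. Let $\mathcal K$ be the set of lower triangular matrices with positive diagonal such that

$$\frac1{C_{jj}^2}+cM\|C_j\|^2\le c+M\qquad(j=1,\dots,d).\tag{6}$$

**Theorem 7.** *Fix $d$ and $0<c<M$. As the base ranges over product bases and $f$ ranges over $\mathcal F(c,M)$, the optima $C^*$ form a dense subset of $\mathcal K$.*

Necessity follows by resampling one coordinate of $u$. For density, we let each coordinate carry its variance at a different length scale, so that each column of $C$ sees its own Hessian. Section 9 proves this theorem and the following consequence.

**Corollary 8.** *With the infimum taken over the same bases and targets,*

$$\varepsilon^2(1-\varepsilon^2)^{d-1}\le\inf v(C^*)\le(1-\varepsilon^2)^{d-1}.$$

For example, with $M/c=3$ and $d=100$, the optimal variance can be below $10^{-12}/M$. The worst-case loss per dimension is the Kantorovich ratio $1/(1-\varepsilon^2)=(M+c)^2/(4Mc)$.

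## 4 Analogous Result for Dense Scale Matrices

Without the triangular restriction, spherical symmetry can be dropped from Domke's guarantee. Neither independence nor convexity is needed.

**Theorem 9.** *Take any base, and let $f$ be $M$-smooth. If $(m,C)$ minimizes (1) over all $m$ and all invertible $C$, then $CC^\top\succeq I/M$.*

**Proof.** Let $\sigma$ be a singular value of $C$, with unit vectors $a,b$ such that $Cb=\sigma a$. The reflected matrix

$$C'=C(I-2bb^\top)=C-2\sigma ab^\top$$

gives the same entropy as $C$. Stationarity gives $\nabla_Cl=C^{-\top}$. By optimality and the smoothness of $l$,

$$0\le l(m,C')-l(m,C)\le-2\sigma\,b^\top C^{-1}a+\tfrac M2(2\sigma)^2=-2+2M\sigma^2.\qquad∎$$

## 5 Convergence Considerations

Theorem 1 does not conflict with convergence theorems for triangular scales. There the entropy depends only on the diagonal of $C$. Since $\|C_j\|\ge C_{jj}$, inequality (6) implies

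$$1/M\le (C^*_{jj})^2\le\|C^*_j\|^2\le1/c.\tag{7}$$

So clipping the diagonal from below at $1/\sqrt M$ never excludes the optimum. However, (4) shows that on our targets, any algorithm that reaches a constant ELBO gap returns a collapsed distribution. Conversely, enforcing (2) leaves a gap of $\Omega(d)$.

The collapse also affects gradient estimators that use $\nabla_z\log q_w$. The location component of the "sticking the landing" estimator (Roeder et al., 2017) is

$$\hat g=\nabla f(z)+\nabla_z\log q_w(z),\qquad z\sim q_w .$$

**Corollary 10.** *Suppose also that $s$ has an absolutely continuous density with finite Fisher information. For the targets of Theorem 1, the estimator $\hat g$ at $w^*$ has mean zero and $\mathbb E\|\hat g\|^2\ge Me^{\Omega(d)}$ as $d\to\infty$.*

**Proof.** We have $\nabla_z\log q_w(z)=C^{-\top}\xi$, where the $\xi_j=s'(u_j)/s(u_j)$ are independent and centered. Their variance is at least one by the Cramér–Rao inequality. So this term has second moment at least $\|C^{-1}\|_F^2\ge M/v(C)$.

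At $w^*$, the vector $\nabla f(z)$ is centered by (3). Thus, by (7),

$$\mathbb E\|\nabla f(z)\|^2\le\mathbb E\|\nabla f(z)-\nabla f(m^*)\|^2\le M^2d/c .$$

The triangle inequality in $L^2$ and Theorem 1 finish the proof. ∎

The quantity $\mathbb E\|\hat g\|^2$ is the Fisher divergence from $q_{w^*}$ to $p$. Kim et al. (2024) bound the noise of this estimator in terms of that divergence. Corollary 10 shows that it can be exponentially large even for well-conditioned targets. The estimator that differentiates the entropy exactly uses only the entries $1/C_{jj}$ and avoids this problem.

## 6 Discussion

The smoothness and convexity results of Domke (2020) hold for all bases and pass to triangular scale matrices by restriction. The solution guarantee behaves differently. It holds for all bases when the scale is dense. When the scale is triangular, the Gaussian is the only i.i.d. base with a third moment for which it holds, even up to a factor polynomial in $d$.

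These are worst-case results. The targets are built for the base, and we do not claim that collapse is typical in applications. Exponential collapse also requires a KL divergence of order at least $d$. Indeed, every one-dimensional projection of $p$ has density at most $\sqrt{M/2\pi}$, so data processing gives $\mathrm{KL}(q_w\|p)\ge\frac12\log\frac1{e\,v(C)}$. A divergence of this order already arises from a fixed mismatch in each coordinate. Finally, the bases that approach the bound in Corollary 8 are not identically distributed. The exact exponent for a given i.i.d. base and a given condition number remains open.

Underestimated variance is familiar in mean-field VI, where the family cannot represent correlations (Margossian and Saul, 2023). The families studied here can represent every positive definite covariance. Margossian and Saul (2025) show that location-scale VI recovers correlations when the base is spherical and the target is elliptically symmetric. Our examples have neither symmetry.

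## 7 Proofs for Technical Lemmas

**Proof of Lemma 2.** Let $t$ be a column of $T$ and let $\beta$ be the corresponding diagonal entry of $D$. Put $\omega=C^\top t$ and $\Phi=\prod_k\phi(\omega_k)$. By (5),

$$|\Phi|\ge e^{-\|\omega\|^2}\ge e^{-\|T\|^2\|C\|^2}.$$

Define

$$\psi(z)=-\operatorname{Re}\Big[\beta\Big(\frac{e^{\mathrm i t^\top z}}{\Phi}+\frac{(t^\top z)^2}2\Big)\Big].$$

By independence,

$$\mathbb E\big[u_ke^{\mathrm i\omega^\top u}\big]=-\mathrm i\,\Phi\,\frac{\phi'(\omega_k)}{\phi(\omega_k)}=\mathrm i\,\Phi\,\big(\omega_k+\nu(\omega_k)\big).$$

Since $t^\top Cu=\omega^\top u$, it follows that

$$\mathbb E[\nabla\psi(Cu)\,u_k]=-\operatorname{Re}\big[\beta\big(-\omega_k-\nu(\omega_k)+\omega_k\big)\big]\,t=\operatorname{Re}[\beta\,\nu(\omega_k)]\,t .$$

Also $\nabla^2\psi(z)=a(z)\,tt^\top$ with $|a(z)|\le|\beta|(1+1/|\Phi|)$. Summing over the columns of $T$ gives the formula for $\Gamma$. The Hessian of the sum is $T\operatorname{diag}(a_j(z))\,T^\top$, which gives the norm bound. ∎

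**Proof of Lemma 3.** All implied constants depend only on $s$.

*Choosing a frequency.* If $\nu$ vanished near zero, then $\phi(\omega)=e^{-\omega^2/2}$ near zero. The law $s$ would then have all the Gaussian moments, and so would be Gaussian. We may therefore fix $\omega_0$ with $|\omega_0|\le\rho/4$ and $\nu_0=\nu(\omega_0)\ne0$.

*An approximate solution.* Suppose $\|X\|=1$, and let $0<\eta\le\rho/4$. Define

$$T=\omega_0I+\eta X,\qquad Y=X^\top C,\qquad V_0=\nu[\omega_0C],\qquad V=\nu[T^\top C]=\nu[\omega_0C+\eta Y].$$

We have $\|Y\|\le3$ and $|C_{jk}|\le1$, so every argument of $\nu$ lies in $[-\rho,\rho]$.

The diagonal entries of $V_0$ equal $\nu_0$, and by (5) its other entries are $O(N_{jk}^2)$. The Schur test gives

$$\|V_0-\nu_0I\|=O(\delta^2).\tag{8}$$

Write $(V-V_0)/\eta=Z+W$, where $Z$ is diagonal and $W$ has zero diagonal. The bound on $\nu'$ gives $\|Z\|=O(1)$ and

$$|W_{jk}|=O\big((|N_{jk}|+\eta|Y_{jk}|)\,|Y_{jk}|\big).$$

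Rows and columns of $Y$ have norm at most 3, and those of $N$ have norm at most $\delta$. By Cauchy–Schwarz, every absolute row and column sum of $W$ is $O(\delta+\eta)$. Together with (8), this gives

$$\|W\|=O(\delta+\eta),\qquad\|V-\nu_0I\|=O(\delta+\eta).\tag{9}$$

Take $\psi=\psi_{T,D}+\psi_{\omega_0I,D_0}$, where

$$D=\frac{I}{\eta\nu_0},\qquad D_0=-\frac I{\eta\nu_0}-\frac Z{\nu_0^2}.$$

By Lemma 2, $\|\nabla^2\psi\|=O(1/\eta)$ everywhere, and $\Gamma(\psi)$ is the real part of

$$\frac{(\omega_0I+\eta X)V-\omega_0V_0}{\eta\nu_0}-\frac{\omega_0ZV_0}{\nu_0^2}
=X+X\Big(\frac V{\nu_0}-I\Big)+\frac{\omega_0}{\nu_0}\Big(W+Z\Big(I-\frac{V_0}{\nu_0}\Big)\Big).$$

Taking real parts does not increase the operator norm. So (8) and (9) give $\|\Gamma(\psi)-X\|=O(\delta+\eta)$. Fix $\delta$ and $\eta$ small enough that this is at most $1/2$.

By linearity of $\Gamma$, there is now a constant $K\ge1$ such that every real $X$ has a $\psi$ with

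$$\|X-\Gamma(\psi)\|\le\tfrac12\|X\|,\qquad\sup_z\|\nabla^2\psi(z)\|\le\tfrac K2\|X\|.\tag{10}$$

*An exact solution.* Let $X_0=X$. Obtain $\psi_n$ by applying (10) to $X_n$, and set $X_{n+1}=X_n-\Gamma(\psi_n)$. Then $\|X_n\|\le2^{-n}\|X\|$.

Since $\mathbb Eu=0$, the map $\Gamma$ vanishes on affine functions. We may therefore assume that $\psi_n(0)=0$ and $\nabla\psi_n(0)=0$. The Hessians are uniformly summable, so $\psi=\sum_n\psi_n$ is twice continuously differentiable with $\|\nabla^2\psi\|\le K\|X\|$. Finally, $\sum_n\|\nabla\psi_n(z)\|\le K\|X\|\|z\|$, so dominated convergence gives $\Gamma(\psi)=\sum_n(X_n-X_{n+1})=X$. ∎

**Proof of Lemma 4.** The absolute row and column sums of $N$ are at most 2, which gives the first bound. The matrix $N-N^\top$ is a finite section of a convolution operator, so by Parseval's identity

$$\|N-N^\top\|\le\frac4{H_L}\sup_{0<\theta\le\pi}\Big|\sum_{k=1}^L\frac{\sin k\theta}k\Big| .$$

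The terms with $k\le1/\theta$ contribute at most 1. Sums of $\sin k\theta$ over intervals of integers are bounded by $1/\sin(\theta/2)$. By summation by parts, the remaining terms contribute at most $\theta/\sin(\theta/2)<3.2$. Since $H_L\ge\log L$, the second bound follows. ∎

**Proof of Lemma 5.** We have $\pi(0)=1$ and $\pi(2^{-1/L})\le0$, so $\pi$ has a root $\zeta\in(0,2^{-1/L}]$. Choose

$$2^{-1/(2L)}<r<2^{-1/(3L)}$$

such that no complex root of $\pi$ has modulus $r$. Note that $\zeta<r^2$. Let $\sigma=\min_{|x|=r}|\pi(x)|\in(0,3]$, and set $\tau=\sigma/3$.

We work in $\ell^2(\{0,1,\dots\})$. Let $C^{(\infty)}=(\pi_{i-j})$, which has norm at most 3, and pad $E$ with zeros. Define

$$S_{ij}=r^{i-j}\pi_{i-j},\qquad \tilde E_{ij}=r^{i-j}E_{ij}.$$

By Parseval's identity, $\|Sy\|\ge\sigma\|y\|$ for all $y$. Because $E$ is lower triangular, $\|\tilde E\|\le\|E\|_F\le\sigma/3$. Thus $S+\tilde E$ is bounded below by $2\sigma/3$ and has closed range.

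Let $x$ be the unit vector with $x_i\propto(\zeta/r)^i$. Then $S^\top x=\pi(\zeta)x=0$, so for every $y$,

$$|\langle x,(S+\tilde E)y\rangle|\le\tfrac\sigma3\|y\|\le\tfrac12\|(S+\tilde E)y\|.$$

Hence the projection of $x$ onto the range of $S+\tilde E$ has norm at most $1/2$. The orthogonal component $x'$ satisfies

$$(S+\tilde E)^\top x'=0,\qquad\|x'\|\le1,\qquad\langle x',x\rangle\ge\tfrac34 .$$

Put $a_i=r^ix_i'$. Then $(C^{(\infty)}+E)^\top a=0$ and $\|a_{\ge n}\|\le r^n$. The first $n$ of these equations give

$$\|(C^{(n)}+E)^\top a_{<n}\|\le3r^n .$$

Since $\zeta<r^2$, the number $b=\|(r^{-i}x_i)_i\|$ is finite, and it depends only on $L$. Cauchy–Schwarz gives $\frac34\le\langle x',x\rangle\le b\|a\|$.

If $r^n\le1/(4b)$, then $\|a_{<n}\|\ge1/(2b)$, so $\sigma_{\min}(C^{(n)}+E)\le6br^n$. Otherwise $\sigma_{\min}(C^{(n)}+E)\le4\le16br^n$. Since $r^2\le e^{-1/(3L)}$, the lemma holds with $B_0=256b^2$. ∎

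## 8 Proof for Unimprovability

**Proof of Theorem 6.** Take $c=1-\varepsilon$ and $M=1+\varepsilon$. Write the optimum as $C=D+N$, with $D$ diagonal and $N$ strictly lower triangular. Unit variance forces $P\ge1$, so $\varepsilon\le1/8$. By (7), which rests only on Section 9, the diagonal entries of $D$ lie in $[0.94,1.07]$.

Let $R=\mathbb E[g(z)u^\top]$, so that $G=C+R$. By (3), $-N$ is the strictly lower triangular part of $R$.

Split the indices into $n=\lceil d/2^k\rceil$ consecutive intervals of length at most $2^k$. For one such interval $J$, let a subscript $J$ on a matrix select the columns in $J$.

Fix a unit vector $a$ and the coordinates of $u$ outside $J$. The function $u_J\mapsto a^\top g(z)$ is $\varepsilon\|C_J\|$-Lipschitz. The Poincaré inequality tensorizes, so its conditional variance is at most $P\varepsilon^2\|C_J\|^2$. Applying Cauchy–Schwarz to its covariance with $b^\top u_J$, for unit $b$, gives

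$$\|R_J\|\le\varepsilon\sqrt P\,\|C_J\| .$$

Now decompose $N_J$. The rows after $J$ form a submatrix of $-R_J$. By repeated bisection, the triangle inside $J\times J$ is a sum of at most $k$ matrices, each made of submatrices of $-R_J$ in disjoint rows and columns. Each of these pieces has norm at most $\|R_J\|$. Therefore

$$\|N_J\|\le(k+1)\,\varepsilon\sqrt P\,\|C_J\|\le\tfrac14\big(1.07+\|N_J\|\big),$$

and so $\|N_J\|\le0.36$.

Take any $x$ and let $y=C^\top x$. Write $x_{>J}$ for the coordinates after $J$. Then

$$\|y_J\|\ge0.58\|x_J\|-0.36\|x_{>J}\|,$$

so $\|x_J\|\le2\|y_J\|+\|x_{>J}\|$. Consequently,

$$\|(x_J,x_{>J})\|\le\sqrt2\,\|x_{>J}\|+2\|y_J\| .$$

Iterating over the $n$ intervals and applying Cauchy–Schwarz gives $\|x\|^2\le4\cdot2^n\|y\|^2$. Since $M\ge1$, the claim follows. ∎

## 9 Proofs for Solution Guarantees

Take $c=1-\varepsilon$ and $M=1+\varepsilon$. Expanding the square shows that (6) is equivalent to

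$$\|e_j/C_{jj}-C_j\|\le\varepsilon\|C_j\|.\tag{11}$$

**Proof of Theorem 7.** *(Necessity.)* Let $(m,C)$ be optimal. Obtain $z'$ from $z$ by replacing $u_j$ with an independent copy $u_j'$. Then $z-z'=(u_j-u_j')C_j$, and

$$G_j-C_j=\mathbb E[g(z)u_j]=\tfrac12\,\mathbb E\big[(g(z)-g(z'))(u_j-u_j')\big].$$

Since $g$ is $\varepsilon$-Lipschitz, $\|G_j-C_j\|\le\varepsilon\|C_j\|$. By (3), zeroing the first $j-1$ entries of $G_j-C_j$ gives $e_j/C_{jj}-C_j$. This proves (11).

*(Density.)* The left side of (6) is convex in $C$, and $C=I$ satisfies every inequality strictly. So it suffices to approximate a matrix $\bar C$ that satisfies them all strictly.

Any two vectors of equal length are related by a symmetric orthogonal matrix. By the strict form of (11), there are therefore symmetric matrices $Q_j$ with

$$\|Q_j-I\|<\varepsilon,\qquad Q_j\bar C_j=e_j/\bar C_{jj}.$$

Choose a smooth path $Q(t)$ in the convex hull of $I,Q_1,\dots,Q_d$. Let it equal $I$ for $t\le1/4$, equal $Q_j$ for $|t-j|\le1/4$, and be constant for $t\ge d$. Define $f_n(0)=0$ and

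$$f_n(z)=\tfrac12\,z^\top Q\big(n^{-1}\log\|z\|\big)\,z .$$

The first two derivatives of $\log\|z\|$ are $O(\|z\|^{-1})$ and $O(\|z\|^{-2})$. Hence $\nabla^2f_n(z)=Q(n^{-1}\log\|z\|)+O(1/n)$ uniformly, and $f_n\in\mathcal F(c,M)$ for large $n$. Also $0\le f_n(z)\le\|z\|^2$.

For the base, let $u_j=a_j\gamma_j$, where the $\gamma_j$ are standard Gaussians and all variables are independent. Let $a_j=e^{jn}$ with probability

$$p_j=\frac{1-e^{-2n}}{e^{2jn}-e^{-2n}},$$

and let $a_j=e^{-n}$ otherwise. Each $u_j$ has mean zero, variance one and finite entropy. Call $j$ *large* if $a_j=e^{jn}$.

Fix $(m,C)$ and split $\mathbb Ef_n(Cu+m)$ according to the set of large indices. We use dominated convergence in the first two cases.

- If no index is large, then $z\to m$. This event contributes $\frac12\|m\|^2+o(1)$.
- If only $j$ is large, then $e^{-jn}z\to\gamma_jC_j\ne0$ almost surely, so $n^{-1}\log\|z\|\to j$. This event has probability $(1+o(1))e^{-2jn}$ and contributes $\frac12C_j^\top Q_jC_j+o(1)$.
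- If several indices are large and $j$ is the greatest, the event has probability $O(e^{-2jn-2n})$. The conditional mean of $f_n$ is $O(e^{2jn})$, so the contribution is $o(1)$.

After removing the constant entropy of the base, the objectives thus converge pointwise to

$$\tfrac12\|m\|^2+\sum_j\big(\tfrac12C_j^\top Q_jC_j-\log C_{jj}\big).$$

This function is strictly convex and stationary at $(0,\bar C)$. Pointwise convergence of convex functions on an open convex set is locally uniform, so the minimizers converge to $(0,\bar C)$. ∎

**Proof of Corollary 8.** By Theorem 7, the infimum equals $\inf_{C\in\mathcal K}v(C)$. Put $\Lambda=1/(1-\varepsilon^2)$. Let $b_j$ be the part of $C_j$ below the diagonal, and set $t_j=C_{jj}^{-2}$ and $r_j=\|b_j\|/C_{jj}$. Then (6) becomes

$$1+r_j^2\le\Lambda\,t_j(2-t_j).\tag{12}$$

In particular, $1+r_j^2\le\Lambda$ and $t_j\le M$.

*(Lower bound.)* Let $y=C^\top x$. Then $|x_j|\le\sqrt M|y_j|+r_j\|x_{>j}\|$, so

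$$\|x_{\ge j}\|\le\sqrt\Lambda\,\|x_{>j}\|+\sqrt M\,|y_j| .$$

Iterating and applying Cauchy–Schwarz gives

$$\|x\|^2\le M\sum_{j=0}^{d-1}\Lambda^j\,\|y\|^2\le\frac{M\Lambda^{d-1}}{\varepsilon^2}\|y\|^2 .$$

*(Upper bound.)* Set $C_{dd}=M^{-1/2}$ and $x_d=1$. For $j=d-1,\dots,1$, set

$$C_{jj}=1,\qquad b_j=-\sqrt{\Lambda-1}\,\frac{x_{>j}}{\|x_{>j}\|},\qquad x_j=\sqrt{\Lambda-1}\,\|x_{>j}\| .$$

Every column satisfies (12) with equality, so $C\in\mathcal K$. Moreover $C^\top x=M^{-1/2}e_d$ and $\|x\|^2=\Lambda^{d-1}$. Hence $v(C)\le\Lambda^{-(d-1)}$. ∎
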